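# Existence of Solutions for Generalized Ky Fan Inequality Problems without Proper Quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove an existence theorem for strong solutions of the generalized Ky Fan inequality problem on a compact convex subset of a locally convex space. It contains the theorem of Hou, Gong and Yang. The trifunction need only be upper semicontinuous with respect to the ordering cone $C$. Proper $C$-quasiconvexity is replaced by a weak directedness condition on the values, together with either quasiconvexity of enough linear scalarizations or plain $C$-quasiconvexity. In the second case, $C$ must be locally generating, and the last variable must range over an open convex neighborhood of the compact set. This case covers $L^r$-valued trifunctions with no nontrivial quasiconvex linear scalarization. It also gives, without directedness, weak solutions relative to the quasi-interior of $C$. Examples in $L^r$ show that in this case approximate directedness does not suffice and the neighborhood cannot be dispensed with.

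**Keywords** Generalized Ky Fan inequality problems · $C$-quasiconvex functions · Cones with empty interior · Banach lattices · Fixed-point theorems

## 1 Introduction

In what follows, $X$ and $Z$ are real locally convex Hausdorff spaces, and $C\subset Z$ is a closed convex cone with dual cone $C^*$. We write $z_1\le z_2$ when $z_2-z_1\in C$. The set $E\subset X$ is nonempty, compact and convex, $G$ is a convex set with $E\subset G\subset X$, and $D$ is a Hausdorff space.

Given $S:E\to2^E$, $T:E\to2^D$ and $f:E\times D\times G\to Z$, put
$$K:=\{(x,y)\in E\times D: x\in S(x),\ y\in T(x)\}.$$
The generalized Ky Fan inequality problem asks for $(\bar x,\bar y)\in K$ such that
$$f(\bar x,\bar y,u)\ge0,\quad\forall u\in S(\bar x).\tag{1}$$
Its scalar prototype is due to Fan [1].

Fu [2] and Tan [3] treated problems of this kind when $C^*$ has a weak* compact base. Hou, Gong and Yang [4, Theorem 3.1] removed that restriction; see also [5]. In their theorem, $G=E$, the map $S$ is continuous with nonempty closed convex values, and $T$ is upper semicontinuous with nonempty compact convex values in a quasicomplete locally convex space. The trifunction is both $C$-continuous and $(-C)$-continuous, satisfies $f(x,y,x)\ge0$ for $y\in T(x)$, and is properly $C$-quasiconvex in $u$.

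The last assumption is very restrictive, since it forces the set of points $u$ with $f(x,y,u)\notin C$ to be convex. Results of KKM type, such as those of Luc [6], still require that $x$ lie outside the convex hull of this set. Even affine functions with values in $\mathbb R^2$ can violate that requirement. Other results concern scalar problems with acyclic data [7], systems with a product structure [8, 9], or slope conditions on a merit function [10].

It is natural to ask for ordinary $C$-quasiconvexity instead. For a generating cone in a Banach space, this property can be tested on the extreme rays of $C^*$, provided that $C^*$ is their weak* closed convex hull [11]. This applies to $\ell^r$. It does not apply to $L^r[0,1]$, $1\le r<\infty$, whose dual cone has no extreme rays. These two kinds of spaces were the motivation of [4].

Our main result, Theorem 3.1, drops the $C$-continuity of $f$ and allows $T$ to have acyclic values in any Hausdorff space. It assumes that the values of $f(x,y,\cdot)$ on $S(x)$ are *sign-directed*: the positive functionals that are negative at either of two values are all negative at some third value. It then gives a solution in each of two cases:

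- (a) a family of linear scalarizations that determines $C$ is quasiconvex in $u$;
- (b) $f$ is merely $C$-quasiconvex in $u$, the set $G$ is open, and $C$ is locally generating.

Case (a) already contains the theorem of [4], and its proof is a short step from known arguments. Case (b) is the main contribution and, to our knowledge, is new even for continuous $f$ and constant $S$. The proof in [4] rests on least values of $f(x,y,\cdot)$, which need not exist here. We use instead an estimate for lattice-valued quasiconvex functions on convex hulls that does not depend on the number of points (Lemma 2.4).

Section 2 collects definitions and lemmas. Section 3 contains the existence theorem and a version for Fréchet spaces that needs only separate semicontinuity. Section 4 gives applications, and Sect. 5 examines the sharpness of the hypotheses.

## 2 Preliminaries

Semicontinuity of set-valued maps has its usual meaning. A set-valued map is *acyclic* if it is upper semicontinuous and its values are nonempty, compact and acyclic for rational Čech homology. Nonempty compact convex sets are acyclic.

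**Definition 2.1** ([12, 13]) A map $g$ from a topological space into $Z$ is *$(-C)$-continuous* if, for each point $w$ and each neighborhood $V$ of $0$, we have $g(w')\in g(w)+V-C$ for all $w'$ near $w$. Replacing $-C$ by $C$ defines *$C$-continuity*.

A map $g$ on a convex set is *$C$-quasiconvex* if all sets $\{u:g(u)\le z\}$ are convex. It is *properly $C$-quasiconvex* if every $u$ in a segment $[u_1,u_2]$ satisfies $g(u)\le g(u_1)$ or $g(u)\le g(u_2)$.

For a Banach lattice $L$, the $(-L_+)$-continuity of $g$ means that $\|(g(w')-g(w))^+\|\to0$ as $w'\to w$. The $L_+$-quasiconvexity of $g$ means that $g(u)\le g(u_1)\vee g(u_2)$ for $u\in[u_1,u_2]$. We shall use the inequality
$$a^--b^-\le(b-a)^+,\quad a,b\in L.\tag{2}$$

A set $\Lambda\subset C^*$ *determines* $C$ if $C=\{z:\lambda(z)\ge0,\ \forall\lambda\in\Lambda\}$. By the separation theorem, $C^*$ determines $C$.

The cone $C$ is *locally generating* if $(V\cap C)-(V\cap C)$ is a neighborhood of $0$ whenever $V$ is. This holds if $\operatorname{int}C\neq\emptyset$, if $Z$ is a locally convex vector lattice, or if $Z$ is a Fréchet space and $Z=C-C$ (see [14]).

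**Definition 2.2** For $z\in Z$, let $N(z):=\{\lambda\in C^*:\lambda(z)<0\}$. A set $A\subset Z$ is *sign-directed* if, for all $z_1,z_2\in A$, there is $z\in A$ with $N(z_1)\cup N(z_2)\subset N(z)$.

Every downward directed set is sign-directed. So is every subset of $C$, and so is every set that meets $-\operatorname{int}C$.

We need two known results.

**Lemma 2.1** ([15]) *Every map $E\to2^E$ that is a finite composite of acyclic maps between Hausdorff spaces has a fixed point.*

**Lemma 2.2** ([16]) *A lower semicontinuous map from a compact Hausdorff space to a Banach space, with nonempty closed convex values, has a continuous selection through any given point of its graph.*

The next lemma reduces locally generating cones to Banach lattices.

**Lemma 2.3** *Let $C$ be locally generating and let $z_0\in Z\setminus C$. There are a Banach lattice $L$ and a continuous positive linear map $\pi:Z\to L$ such that $\pi(z_0)\notin L_+$ and $\pi\circ g$ is $L_+$-quasiconvex for every $C$-quasiconvex $g$.*

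*Proof* Take $\lambda\in C^*$ with $\lambda(z_0)<0$. The ordered vector space $Z_0:=Z/(C\cap-C)$ is directed, and it is Archimedean because $C$ is closed. It therefore has a Dedekind completion [17]. This is a vector lattice $\hat Z$ containing $Z_0$ as a majorizing ordered subspace, in which each element is the infimum of the elements of $Z_0$ above it.

By Kantorovich's theorem, a positive linear functional on a majorizing subspace has a positive linear extension [18]. Extend in this way the functional induced by $\lambda$ on $Z_0$, and keep the name $\lambda$. Then $a\mapsto\lambda(|a|)$ is a lattice seminorm on $\hat Z$. Let $L$ be the completion of the quotient of $\hat Z$ by its kernel, and let $\pi:Z\to L$ be the canonical map.

Since $\lambda$ induces a continuous positive functional on $L$, we have $\pi(z_0)\notin L_+$. For $c,c'\in C$, we have $\|\pi(c-c')\|\le\lambda(c)+\lambda(c')$. As $C$ is locally generating, $\pi$ is continuous.

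Let $g$ be $C$-quasiconvex and let $u\in[u_1,u_2]$. In $\hat Z$, the element $g(u)$ lies below every element of $Z_0$ that is above $g(u_1)\vee g(u_2)$. Hence $g(u)\le g(u_1)\vee g(u_2)$. The lattice homomorphism $\hat Z\to L$ preserves this inequality. □

For a nonnegative lattice-valued quasiconvex function $h$, the obvious bound for $\|h\|$ on $\operatorname{co}\{v_1,\dots,v_k\}$ is $\sum_i\|h(v_i)\|$, which grows with $k$. The following lemma removes this dependence. For $u,v\in X$ and $n\ge2$, put
$$e_n(u,v):=\frac{nv-u}{n-1},\qquad\text{so that}\qquad v=\Big(1-\frac1n\Big)e_n(u,v)+\frac1n u.$$

**Lemma 2.4** *Let $U$ be a convex balanced neighborhood of $0$ in $X$. There are numbers $\delta_n>0$, $n\ge2$, depending only on $E$ and $U$, with the following property.*

*Let $L$ be a Banach lattice, let $h:G\to L_+$ be $L_+$-quasiconvex, and let $\varepsilon>0$. Suppose that $u+U\subset G$ and that $\|h\|\le\varepsilon$ on $u+U$. Define*
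$$A_n:=\{v\in E:\ \|h(v)\|\le\varepsilon\delta_n,\ \ e_n(u,v)\in G,\ \ \|h(e_n(u,v))\|\le\varepsilon\}.$$
*Then $\|h\|\le5\varepsilon$ on the convex hull of $\bigcup_{n\ge2}A_n$.*

*Proof* For each $n\ge2$, use compactness to partition $E$ into finitely many cells, say $\nu_n$, such that the difference of any two points of a cell lies in $\frac1{2n}U$. Put $\delta_n:=2^{-n}/\nu_n$.

Let $w=\sum_kt_kv_k$ be a convex combination with $t_k>0$ and $v_k\in A_{n_k}$. Group together the indices $k$ that have the same level $n_k$ and whose points lie in the same cell of that level. For the $i$th group, let $n(i)$ be its level, $\tau_i$ its total weight, and $r_i$ one of its points. Set
$$r_i':=e_{n(i)}(u,r_i),\qquad\sigma:=\sum_i\frac{\tau_i}{n(i)},\qquad s_i:=\frac{\tau_i}{n(i)\sigma},\qquad d:=w-\sum_i\tau_ir_i.$$
Then $\sum_is_i=1$. By the convexity of $U$, we have $d\in\frac\sigma2U$, so $u':=u+2d/\sigma$ belongs to $u+U$.

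Let $\mathcal I$ be the family of sets $I$ of groups with $s(I):=\sum_{i\in I}s_i\ge1/2$. For every $I\in\mathcal I$,
$$w=\sum_{i\notin I}\tau_ir_i+\sum_{i\in I}\tau_i\Big(1-\frac1{n(i)}\Big)r_i'+\sigma s(I)\Big(u+\frac d{\sigma s(I)}\Big).$$
This is a convex combination, and its last point lies in $[u,u']$. Since $h$ is quasiconvex and nonnegative, taking the infimum over $I$ gives
$$h(w)\le\sum_ih(r_i)+h(u)+h(u')+\bigwedge_{I\in\mathcal I}\ \bigvee_{i\in I}h(r_i').\tag{3}$$

By the distributive law, the last term of (3) is a finite supremum of elements $\bigwedge_{i\in J}h(r_i')$, where each $J$ meets every member of $\mathcal I$. The complement of such a set $J$ is not in $\mathcal I$, so $s(J)>1/2$. Therefore
$$\bigwedge_{i\in J}h(r_i')\le\frac1{s(J)}\sum_{i\in J}s_ih(r_i')\le2\sum_is_ih(r_i').$$
Thus the last term of (3) has norm at most $2\varepsilon$. There are at most $\nu_n$ groups of level $n$, so
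$$\|h(w)\|\le\varepsilon\sum_{n\ge2}\nu_n\delta_n+2\varepsilon+2\varepsilon\le5\varepsilon.\qquad\square$$

**Lemma 2.5** *Let $W$ be a compact Hausdorff space and let $R:W\to2^E$ be lower semicontinuous with nonempty closed convex values. Let $L$ be a Banach lattice and let $g:W\times E\to L$ be $(-L_+)$-continuous. Fix $p\in W$ and $u\in R(p)$. Then there is a continuous map $m:W\to L_+$ with $m(p)=g(p,u)^-$ such that, for each $q\in W$, some $a\in R(q)$ satisfies $m(q)\le g(q,a)^-$.*

*Proof* For $w,w'\in W\times E$ and $0\le b\le g(w)^-$, inequality (2) gives
$$0\le b-b\wedge g(w')^-\le(g(w')-g(w))^+.$$
Hence the map taking $w$ to the order interval $[0,g(w)^-]$ is lower semicontinuous. By Lemma 2.2, it has a continuous selection $\mu$ with $\mu(p,u)=g(p,u)^-$.

For each $n$, the set of pairs $(a,a')\in E\times E$ with $\max_q\|\mu(q,a)-\mu(q,a')\|\ge1/n$ is compact and misses the diagonal. Finitely many continuous linear functionals therefore separate all of these pairs. Collecting these functionals over all $n$ and rescaling them, we obtain a continuous affine map $\kappa:E\to\ell^2$ such that $\mu(q,a)$ depends only on $q$ and $\kappa(a)$.

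Write $\mu(q,a)=\bar\mu(q,\kappa(a))$. The map $\bar\mu$ is continuous on $W\times\kappa(E)$, because a continuous surjection between compact Hausdorff spaces is a quotient map. By Lemma 2.2, the map $q\mapsto\kappa(R(q))$ has a continuous selection $\gamma$ with $\gamma(p)=\kappa(u)$. Take $m(q):=\bar\mu(q,\gamma(q))$. □

The last lemma is a category argument of Banach–Steinhaus type.

**Lemma 2.6** *Let $X$ be a Fréchet space, $G$ open, $C$ locally generating, and $W$ a metric space. Suppose that $g:W\times G\to Z$ is $(-C)$-continuous in each variable separately and $C$-quasiconvex in the second. Then $g$ is $(-C)$-continuous.*

*Proof* Each neighborhood $V$ of $0$ in $Z$ contains an open neighborhood $V'$ of $0$ such that, for all $q$ and $z$,
$$g(q,u),\,g(q,u')\in z+V'-C\ \Longrightarrow\ g\big(q,\tfrac12(u+u')\big)\in z+V-C.\tag{4}$$
Indeed, take $V_1+V_1\subset V$ and $V'\subset V\cap\big((V_1\cap C)-(V_1\cap C)\big)$. The two values then have a common upper bound $z+c+c'$ with $c,c'\in V_1\cap C$.

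Fix $V$, put $V'':=(V')'$, and let $(q_n,u_n)\to(p,u_0)$. Write $z:=g(p,u_0)$. Choose an open convex neighborhood $H\subset G$ of $u_0$, symmetric about $u_0$, with $g(p,H)\subset z+V''-C$. Preimages of $z+V''-C$ under $(-C)$-continuous maps are open. Hence the sets
$$H_k:=\{u\in H:g(q_n,u)\in z+V''-C,\ \forall n\ge k\}$$
are $G_\delta$ sets that cover $H$. By Baire's theorem, some $H_k$ is dense in a nonempty open set $O\subset H$.

For $w\in O$, both $H_k$ and $2w-H_k$ are residual in $O\cap(2w-O)$. So $w$ is the midpoint of two points of $H_k$, and (4) gives $g(q_n,O)\subset z+V'-C$ for $n\ge k$.

Fix $w_0\in O$ and put $w_1:=2u_0-w_0\in H$. For large $n$, we have $g(q_n,w_1)\in z+V'-C$ and $u_n\in\frac12(O+w_1)$. By (4), $g(q_n,u_n)\in z+V-C$ for large $n$. □

## 3 Existence of Solutions

For $p=(x,y)$, we write $x_p:=x$ and $f(p,u):=f(x,y,u)$.

**Theorem 3.1** *Let $X,Z,C,E,G,D$ be as in Sect. 1. Let $S:E\to2^E$ be continuous with nonempty closed convex values, let $T:E\to2^D$ be acyclic, and let $f$ be $(-C)$-continuous on $K\times G$. Suppose that, for every $p\in K$:*

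(i) *$f(p,x_p)\ge0$.*

(ii) *The set $f(p,S(x_p))$ is sign-directed.*

*Suppose also that one of the following holds:*

(a) *There is a set $\Lambda\subset C^*$ determining $C$ such that $\lambda\circ f(p,\cdot)$ is quasiconvex on $S(x_p)$ for all $\lambda\in\Lambda$ and $p\in K$.*

(b) *$G$ is open, $C$ is locally generating, and $f(p,\cdot)$ is $C$-quasiconvex on $G$ for all $p\in K$.*

*Then problem (1) has a solution. In case* (a), *condition* (ii) *can be weakened to:*

(ii′) *If $\lambda_1,\dots,\lambda_k\in\Lambda$ and each $\lambda_j\circ f(p,\cdot)$ is negative somewhere on $S(x_p)$, then all of them are negative at a common point of $S(x_p)$.*

*Proof* Suppose that there is no solution. For each $p\in K$, choose $u_p\in S(x_p)$ with $f(p,u_p)\notin C$. The graph $\Gamma$ of $T$ is a compact Hausdorff space. Since $S$ has a closed graph, $K$ is closed in $\Gamma$.

We shall assign to each $q\in K$ a point $v_q\in S(x_q)$, an open neighborhood $O_q$ of $q$ in $K$, and a closed convex neighborhood $B_q$ of $v_q$ in $X$, in such a way that
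$$x_p\notin\operatorname{co}\bigcup_{q:\ p\in O_q}\big(B_q\cap S(x_p)\big),\quad\forall p\in K.\tag{5}$$
Step (I) does this in case (a), and steps (II)–(IV) do it in case (b). Step (V) derives a contradiction from (5).

(I) *Construction in case* (a). By induction, (ii) implies (ii′), so we assume only (ii′). For $p\in K$, choose $\lambda_p\in\Lambda$ with $\lambda_p(f(p,u_p))<0$. The function $\lambda_p\circ f$ is upper semicontinuous and $S$ is lower semicontinuous. Hence $\lambda_p\circ f(q,\cdot)$ is negative somewhere on $S(x_q)$ for all $q$ in a closed neighborhood of $p$ in $K$.

Cover $K$ by finitely many of these closed neighborhoods $K_j$, with corresponding functionals $\lambda_j$. Put $J(q):=\{j:q\in K_j\}$. By (ii′), there is $v_q\in S(x_q)$ with $\lambda_j(f(q,v_q))<0$ for all $j\in J(q)$. Choose $O_q$ and $B_q$ so that $J(p)\subset J(q)$ for $p\in O_q$, and so that $\lambda_j\circ f<0$ on $O_q\times(B_q\cap E)$ for $j\in J(q)$.

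Given $p\in K$, fix $j\in J(p)$. The function $\lambda_j\circ f(p,\cdot)$ is negative on the union in (5), and hence on its convex hull. By (i), it is nonnegative at $x_p$. This proves (5).

(II) *Auxiliary functions in case* (b). Fix $p\in K$ and apply Lemma 2.3 to $f(p,u_p)$. We obtain $\pi_p:Z\to L_p$, and we put $g_p:=\pi_p\circ f$. After rescaling $\pi_p$, we may assume that $\|g_p(p,u_p)^-\|=1$.

Lemma 2.5 gives a continuous map $m_p:K\to(L_p)_+$ with $m_p(p)=g_p(p,u_p)^-$ and
$$\forall q\in K\ \ \exists a\in S(x_q):\quad m_p(q)\le g_p(q,a)^-.\tag{6}$$
For $s\ge1$, define
$$h_p^s(q,u):=\big(m_p(q)-s\,g_p(q,u)^-\big)^+,\quad(q,u)\in K\times G.$$
This function is nonincreasing in $s$. It is $(L_p)_+$-quasiconvex in $u$, since $g_p$ is and since $(a\vee b)^-=a^-\wedge b^-$. By (2),
$$h_p^s(q',u')\le h_p^s(q,u)+|m_p(q')-m_p(q)|+s\big(g_p(q',u')-g_p(q,u)\big)^+,$$
so $\|h_p^s\|$ is upper semicontinuous on $K\times G$. Moreover, $h_p^1(p,u_p)=0$, and (i) gives
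$$h_p^s(q,x_q)=m_p(q),\quad\forall q\in K.\tag{7}$$

As $G$ is open, there are a closed neighborhood $K_p$ of $p$ in $K$ and a convex balanced neighborhood $U_p$ of $0$ such that $u_p+U_p\subset G$ and
$$\|m_p(q)\|>\tfrac12,\qquad\|h_p^1(q,u)\|<\tfrac1{10},\qquad\forall q\in K_p,\ u\in u_p+U_p.\tag{8}$$
Finitely many of the sets $K_p$ cover $K$. We index them, and the objects attached to them, by $j$, and put $J(q):=\{j:q\in K_j\}$. Let $\delta_{j,n}$ be the numbers that Lemma 2.4 provides for $U_j$.

(III) *Choice of $v_q$, $O_q$ and $B_q$.* Fix $q\in K$. For $j\in J(q)$, use (6) to choose $a_j\in S(x_q)$ with $m_j(q)\le g_j(q,a_j)^-$. By (ii), there is $v_q\in S(x_q)$ with
$$N(f(q,a_j))\subset N(f(q,v_q)),\quad\forall j\in J(q).$$
By the separation theorem, $f(q,a_j)$ then lies in the closure of the convex cone $C+\mathbb R_+f(q,v_q)$. So, for any $\eta>0$, we can write
$$g_j(q,a_j)=c+t\,g_j(q,v_q)+b,\qquad c\ge0,\quad t\ge0,\quad\|b\|<\eta.$$
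It follows that $m_j(q)\le t\,g_j(q,v_q)^-+|b|$. Hence
$$\lim_{s\to\infty}\|h_j^s(q,v_q)\|=0,\quad\forall j\in J(q).\tag{9}$$

We now make three choices in order, each valid for all $j\in J(q)$.

1. By (9), choose $s_0\ge1$ with $\|h_j^{s_0}(q,v_q)\|<1/10$.
2. Since $e_n(u_j,v_q)\to v_q$, choose $n_q\ge2$ with $e_{n_q}(u_j,v_q)\in G$ and $\|h_j^{s_0}(q,e_{n_q}(u_j,v_q))\|<1/10$.
3. By (9) again, choose $s_q\ge s_0$ with $\|h_j^{s_q}(q,v_q)\|<\delta_{j,n_q}/10$.

By monotonicity in $s$ and upper semicontinuity, we can choose $O_q$ and $B_q$ such that, for all $p\in O_q$, $v\in B_q\cap E$ and $j\in J(q)$, we have $J(p)\subset J(q)$ and
$$e_{n_q}(u_j,v)\in G,\qquad\|h_j^{s_q}(p,e_{n_q}(u_j,v))\|<\frac1{10},\qquad\|h_j^{s_q}(p,v)\|<\frac{\delta_{j,n_q}}{10}.\tag{10}$$

(IV) *Verification of* (5). Suppose that, for some $p\in K$, the point $x_p$ is a convex combination of points $w_k\in B_{q_k}\cap E$ with $p\in O_{q_k}$. Fix $j\in J(p)$. Then $j\in J(q_k)$ for all $k$.

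Put $s:=\max_ks_{q_k}$, and apply Lemma 2.4 with $h=h_j^s(p,\cdot)$, $u=u_j$, $U=U_j$ and $\varepsilon=1/10$. Its hypothesis holds by (8), and $w_k\in A_{n_{q_k}}$ by (10). In view of (7),
$$\|m_j(p)\|=\|h_j^s(p,x_p)\|\le\tfrac12.$$
This contradicts (8), so (5) holds.

(V) *The fixed-point argument.* By the lower semicontinuity of $S$, each $q\in K$ has an open neighborhood $W_q$ in $\Gamma$ such that $W_q\cap K\subset O_q$ and $S(x_p)\cap B_q\ne\emptyset$ for $p\in W_q$. Cover $K$ by $W_{q_1},\dots,W_{q_l}$. Let $\beta_0,\beta_1,\dots,\beta_l$ be a partition of unity on $\Gamma$ subordinate to $\Gamma\setminus K,W_{q_1},\dots,W_{q_l}$. For $p\in\Gamma$, define
$$\Psi(p):=\beta_0(p)S(x_p)+\sum_{k\ge1:\ \beta_k(p)>0}\beta_k(p)\big(S(x_p)\cap B_{q_k}\big).$$
This is a nonempty compact convex subset of $S(x_p)$.

The graph of $\Psi$ is closed. Indeed, let $p_\alpha\to p$ and $w_\alpha\to w$ with $w_\alpha\in\Psi(p_\alpha)$. Write $w_\alpha=\sum_{k=0}^l\beta_k(p_\alpha)w_{k,\alpha}$, where $w_{k,\alpha}\in S(x_{p_\alpha})$, and $w_{k,\alpha}\in B_{q_k}$ whenever $k\ge1$ and $\beta_k(p_\alpha)>0$. Along a subnet, each $w_{k,\alpha}$ converges to a point of $S(x_p)$. This point lies in $B_{q_k}$ if $k\ge1$ and $\beta_k(p)>0$. Thus $w\in\Psi(p)$.

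Since $E$ is compact, $\Psi:\Gamma\to2^E$ is therefore acyclic. So is the map $x\mapsto\{x\}\times T(x)$ from $E$ to $\Gamma$. By Lemma 2.1, there is $p\in\Gamma$ with $x_p\in\Psi(p)\subset S(x_p)$. Then $p\in K$, so $\beta_0(p)=0$, and $x_p\in\Psi(p)$ contradicts (5). □

**Corollary 3.1** *Let $S$ and $T$ be as in Theorem 3.1, and let $G=E$. Suppose that $f$ is $(-C)$-continuous on $K\times E$ and satisfies* (i), *and that $f(p,\cdot)$ is properly $C$-quasiconvex on $S(x_p)$ for every $p\in K$. Then (1) has a solution.*

*Proof* Condition (a) holds with $\Lambda=C^*$. We verify (ii′) by induction on $k$, adapting the connectedness argument of [4, Lemma 2.1]. Put $\varphi_j:=\lambda_j\circ f(p,\cdot)$. Let $v,u\in S(x_p)$ satisfy $\varphi_j(v)<0$ for $j<k$, and $\varphi_k(u)<0$.

In the segment $[v,u]$, the sets $\{\varphi_j<0\text{ for all }j<k\}$ and $\{\varphi_k<0\}$ are open and nonempty. By proper quasiconvexity they cover the segment, so they meet. □

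**Theorem 3.2** *Let $X$ and $Z$ be Fréchet spaces with $Z=C-C$, let $D$ be metrizable, and let $G$ be open. Let $S$ and $T$ be as in Theorem 3.1. Suppose that $f(\cdot,u)$ is $(-C)$-continuous on $K$ for each $u\in G$, and that $f(p,\cdot)$ is $(-C)$-continuous and $C$-quasiconvex on $G$ for each $p\in K$. If* (i) *and* (ii) *hold, then (1) has a solution.*

*Proof* The cone is locally generating and $K$ is metrizable. By Lemma 2.6, $f$ is $(-C)$-continuous on $K\times G$, so Theorem 3.1(b) applies. □

*Remark 3.1* Corollary 3.1 contains [4, Theorem 3.1] and shows that $C$-continuity and quasicompleteness are superfluous there. The corollary itself is close to known results on generalized games [8, 9]. Acyclic maps $T$ were used in [7]. Arguments with closed covers like the one in step (I) are familiar from discontinuous games; see [19].

The next example shows that Theorem 3.1 goes beyond these results even in the plane. In all examples, $S\equiv E$, the space $D$ is a point, and the variable $y$ is omitted.

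*Example 3.1* Let $X=G=Z=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $E$ be the unit disc and $R$ the rotation through $\pi/4$. Put
$$f(x,u):=(\langle x,u-x\rangle,\ \langle Rx,u-x\rangle).$$
We have $f(0,\cdot)=0$, and $f(x,0)\in-\operatorname{int}C$ for $x\ne0$. So (i), (ii), (a) and (b) all hold.

If $0<|x|<1$, choose a small $d$ with $\langle x,d\rangle<0<\langle Rx,d\rangle$. Then $f(x,x\pm d)\notin C$, so the KKM requirement described in Sect. 1 fails, and with it proper quasiconvexity. The set $f(x,E)$ is a solid ellipse and has no least element.

## 4 Applications

The quasi-interior of $C$ is
$$\operatorname{qi}C:=\{z\in C:\lambda(z)>0,\ \forall\lambda\in C^*\setminus\{0\}\}.$$
Weak vector equilibrium problems are usually studied when $\operatorname{int}C\ne\emptyset$; see, for example, [20]. The following result needs neither interior points nor directedness.

**Theorem 4.1** *Let $S$ and $T$ be as in Theorem 3.1, and let $C\ne Z$. Suppose that $f$ is $(-C)$-continuous on $K\times G$ and that* (i) *and* (b) *hold. Then there is $(\bar x,\bar y)\in K$ such that*
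$$f(\bar x,\bar y,u)\notin-\operatorname{qi}C,\quad\forall u\in S(\bar x).$$

*Proof* Otherwise, for every $p\in K$, the set $f(p,S(x_p))$ contains a point $z_p$ with $N(z_p)=C^*\setminus\{0\}$. Then (ii) holds, and Theorem 3.1 gives $p\in K$ with $z_p\in C$. This is impossible, since $C^*\ne\{0\}$. □

Next we treat trifunctions whose values are random variables. No integrability is assumed. Unlike the random minimax inequalities for $L^0$-modules in [21], the result concerns an ordinary compact convex set, and the solution does not depend on the sample point.

**Theorem 4.2** *Let $S$ and $T$ be as in Theorem 3.1, let $G$ be open, and let $(\Omega,\mathbb P)$ be a probability space. Suppose that $\varphi:K\times G\to L^0(\Omega)$ satisfies:*

- *$\mathbb P(\varphi(w')>\varphi(w)+\varepsilon)\to0$ as $w'\to w$, for all $w\in K\times G$ and $\varepsilon>0$;*
- *$\varphi(p,u)\le\max\{\varphi(p,u_1),\varphi(p,u_2)\}$ a.s., for all $p\in K$, $u_1,u_2\in G$ and $u\in[u_1,u_2]$;*
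- *$\varphi(p,x_p)\ge0$ a.s., for all $p\in K$.*

*Then there is $p\in K$ such that $\mathbb P(\varphi(p,u)\ge0)>0$ for every $u\in S(x_p)$.*

*Suppose in addition that, for each $q\in K$, the events $\{\varphi(q,u)<0\}$, $u\in S(x_q)$, are upward directed by inclusion modulo null sets. Then $p$ can be chosen so that $\varphi(p,u)\ge0$ a.s. for every $u\in S(x_p)$.*

*Proof* Put $Z:=L^1(\Omega)$, $C:=Z_+$ and $f:=\max\{-1,\min\{\varphi,0\}\}$. Then $f$ is $(-C)$-continuous, and (i) and (b) hold. The set $\operatorname{qi}C$ consists of the functions that are positive a.s., so Theorem 4.1 gives the first assertion.

For $z\le0$, the set $N(z)$ consists of those elements of $L^\infty_+$ that do not vanish a.s. on $\{z<0\}$. The additional assumption therefore implies (ii), and Theorem 3.1 gives the second assertion. □

## 5 Sharpness

Condition (ii) holds automatically at every solution, and it cannot be omitted.

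*Example 5.1* Let $f(x,u)=g(u)-g(x)$. If $\bar x$ solves (1), then $f(x,\bar x)$ is a least element of $f(x,E)$ for every $x$. So (ii) is necessary for solvability in this class. For $E=[0,1]$, $C=\mathbb R^2_+$ and $g(u)=(u,-u)$, all other hypotheses of Theorem 3.1 hold, and there is no solution.

In the remaining examples, $Z=L^r$ over a probability space, $1\le r<\infty$, and $C=Z_+$. The first shows that, in case (b), condition (ii) cannot be replaced by (ii′), or even by the existence of a lower bound of $f(x,E)$ in its closure. It is modeled on spatial voting under supermajority rules; compare [22].

*Example 5.2* Let $X=G$ be the Hilbert sum of the spaces $\mathbb R^n$, $n\ge2$. Put $E:=\prod_n2^{-n}\Delta_n$, where $\Delta_n$ is the standard simplex in $\mathbb R^n$. Give $\Omega:=\prod_n\{1,\dots,n\}$ the product of the uniform probabilities. Let $b(\omega)\in E$ be the point whose $n$th component is the vertex of $2^{-n}\Delta_n$ with index $\omega_n$. Define
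$$f(x,u):=-\mathbf 1_{\{\|u-b\|<\|x-b\|\}}.$$
For each $\omega$, this function is upper semicontinuous in $(x,u)$ and quasiconvex in $u$. By dominated convergence, $f$ is $(-C)$-continuous. Conditions (i) and (b) hold.

Given $x\in E$ and $n$, choose $j$ with $x_{n,j}>0$. Let $u$ be the point nearest to $x$ in the face $F:=\{v\in E:v_{n,j}=0\}$. Then $u$ is strictly closer than $x$ to every point of $F$, and $b(\omega)\in F$ with probability $1-1/n$. Hence the constant $-1$ is a lower bound of $f(x,E)$ that lies in its closure. Consequently (ii′) holds with $\Lambda=C^*$, but (1) has no solution.

It also follows that no nonzero $\lambda\in C^*$ makes all the functions $\lambda\circ f(x,\cdot)$ quasiconvex on $E$. Otherwise, the scalar case of Theorem 3.1 would give $x$ with $\lambda\ge0$ on $f(x,E)$, whereas $\lambda(-1)<0$.

Now replace $E$ by $E\times[0,1]$ and $G$ by $X\times\mathbb R$, and consider
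$$\tilde f((x,t),(u,s)):=-t\,\mathbf 1_{\{\|u-b\|+s<\|x-b\|+t\}}.$$
For fixed $(x,t)$, this function attains its least value at $(u,s)=(x,0)$. It satisfies all hypotheses of Theorem 3.1(b). Since $\tilde f((x,1),(u,1))=f(x,u)$, no nonzero $\lambda\in C^*$ scalarizes it quasiconvexly. So case (b) is not contained in case (a).

For $Z=\ell^r$, $C$-quasiconvexity is coordinatewise quasiconvexity, so case (a) applies with $G=E$. The last example shows that this fails for $L^r[0,1]$: the openness of $G$ in (b) is needed, even when least values exist. The construction combines the idea of Roberts' needle points (see [23]) with a multiplicative martingale of the kind studied in [24].

*Example 5.3* We first show that, for every $\eta>0$, there is a bounded random variable $\xi\ge0$ with $\mathbb E\xi=1$ and $\mathbb P(\xi=0)\ge1/2$, such that any finitely many independent copies $\xi^{(j)}$ satisfy
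$$\mathbb P\Big(\sum_jw_j(\xi^{(j)}-1)>\eta\Big)\le\eta\quad\text{whenever }w_j\ge0,\ \sum_jw_j\le1.\tag{11}$$
For $k\ge2$, let $\xi=2^i$ with probability $2^{-i}/k$, $i=1,\dots,k$, and let $\xi=0$ otherwise. For $w\ge0$, summing geometric series gives
$$\mathbb P(w\xi>1)\le2w/k,\qquad\mathbb E\big[(w\xi)^2\mathbf 1_{\{w\xi\le1\}}\big]\le2w/k.$$
Discard the terms $w_j\xi^{(j)}$ that exceed $1$, and apply Chebyshev's inequality to the remaining sum, whose mean is at most $\sum_jw_j$. The probability in (11) is then at most $2/k+2/(k\eta^2)$. A large $k$ proves the claim.

Put $b_0:=1$. Inductively, choose such a variable $\xi_n$ for $\eta=2^{-n}/b_{n-1}$, and put $b_n:=b_{n-1}\max\xi_n$. Choose an integer $d_n\ge2$ with
$$2b_{n-1}^2\operatorname{Var}(\xi_n)/d_n\le4^{-n}.$$
Let $\xi_{n,j}$, for $n\ge1$ and $1\le j\le d_n$, be independent random variables on $[0,1]$, with $\xi_{n,j}$ distributed as $\xi_n$.

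Let $E=G$ be the set of Borel probability measures on $\prod_n\{1,\dots,d_n\}$, with the weak* topology. For $x\in E$, put
$$x_{n,j}:=x(\{t:t_n=j\}),\qquad\chi_{n,j}(x):=\min\{1,(2-d_nx_{n,j})^+\}.$$
Define $M_0:=1$ and
$$M_n(x,u):=\int\prod_{i=1}^n\big(1+\chi_{i,t_i}(x)(\xi_{i,t_i}-1)\big)\,du(t).$$
Each $M_n$ is continuous from $E\times E$ into $L^\infty$ and affine in $u$. For fixed $(x,u)$, the sequence is a nonnegative martingale. Its a.s. limit $M(x,u)$ is again affine in $u$.

The increments have the form
$$M_n-M_{n-1}=\sum_jw_j(\xi_{n,j}-1),\qquad0\le w_j\le b_{n-1}\chi_{n,j}(x)\,u_{n,j},$$
where the $w_j$ depend only on the variables of levels below $n$. Conditioning on those variables and using (11), we get $\mathbb P(M_n-M_{n-1}>2^{-n})\le2^{-n}$. Hence
$$\mathbb P\big(M(x,u)>M_n(x,u)+2^{-n}\big)\le2^{-n},\quad\forall x,u\in E.$$
This uniform bound, the continuity of $M_n$, and the convergence $M_n(x,u)\to M(x,u)$ together show that $(M(x',u')-M(x,u))^+\to0$ in probability as $(x',u')\to(x,u)$.

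For $u=x$, we have $w_j\le2b_{n-1}/d_n$ and $\sum_jw_j\le b_{n-1}$. Therefore
$$\mathbb E\big(M_n(x,x)-M_{n-1}(x,x)\big)^2\le4^{-n}.$$
So $M_n(x,x)$ converges in $L^2$, uniformly in $x$. Thus $x\mapsto M(x,x)$ is continuous into $L^2$, and $\mathbb EM(x,x)=1$.

Now set
$$f(x,u):=\min\{1,M(x,u)\}-\min\{1,M(x,x)\}\in L^r[0,1].$$
This function is $(-C)$-continuous on $E\times E$ and $C$-quasiconvex in $u$, and $f(x,x)=0$. Given $x$, choose $t$ with $x_{n,t_n}\le1/d_n$ for all $n$, and let $v$ be the Dirac measure at $t$. Then $M(x,v)=\prod_n\xi_{n,t_n}=0$ a.s. Hence
$$f(x,v)=-\min\{1,M(x,x)\}$$
is the least element of $f(x,E)$, and it does not belong to $C$. Every hypothesis of Theorem 3.1(b) holds except the openness of $G$, and (1) has no solution.

We do not know whether the assumption that $C$ is locally generating can be removed from case (b).
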